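\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\vom}{\boldsymbol{\omega}}

\title{A Sharp Density Threshold for Pseudocodewords from Bethe Permanents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smarandache showed that the degree-$M$ Bethe permanent vectors are pseudocodewords for two families of binary $m\times(m+1)$ matrices. In both, the top left entry is $1$ and the block outside the first row and column is all-one. We prove the same conclusion, for all $M$ and all sufficiently large $m$, when this block has up to $\delta m$ zeros in each row and column, in arbitrary positions. Here $\delta$ is any constant below the real root $\delta^*=0.3139\ldots$ of $25\delta^3-20\delta^2+7\delta-1$, and no constant above $\delta^*$ will do. The proof rests on an asymptotic formula, uniform in $M$, for the error of the row expansion of the degree-$M$ Bethe permanent of a dense matrix.
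\end{abstract}

\section{Introduction}

Pseudocodewords, the vectors in the fundamental cone of a parity-check matrix, govern the failures of linear programming decoding~\cite{VK}. In~\cite{SV}, they are constructed from permanents: the permanents of the $m\times m$ submatrices of a binary $m\times(m+1)$ matrix $\mH$ form a pseudocodeword of $\mH$. Vontobel~\cite[Sec.~IX]{V} conjectured that the efficiently computable Bethe permanent can be used in place of the permanent.

Smarandache~\cite{S} reduced this question to an inequality between a Bethe permanent and its expansion along a row. She then studied matrices of the form
\begin{equation}\label{form}
\mH=\begin{bmatrix}1&t\\ h&A\end{bmatrix},\qquad A\in\{0,1\}^{(m-1)\times m},
\end{equation}
with a binary row $t$ and a binary column $h$. Her main theorems prove a strong form of the conjecture, covering the degree-$M$ Bethe permanent for every $M$, when $A$ is all-one and either $t$ is all-one or $h=0$. The case in which $A$ has a single zero is left open there, and we know of no published extension.

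In this paper, $A$ may have a constant fraction of zeros in every row and column, and $t$ and $h$ are unrestricted. For large $m$, we determine the critical fraction $\delta^*=0.3139\ldots$. Below it, the strong form of the conjecture holds for all such matrices. Above it, there are such matrices for which it fails for every $M\ge2$ and in the limit (Theorem~\ref{main}). The matrices covered thus grow in number from $2^{O(m)}$ to $2^{\Theta(m^2)}$. By a separate argument, valid for every $m\ge 3$, we prove Vontobel's conjecture when $h=0$ and the zeros of $A$ lie in one row (Theorem~\ref{tworows}). This includes the family left open in~\cite{S}.

Most related work compares the Bethe permanent with the permanent. For an $m\times m$ matrix, the ratio of the latter to the former lies between $1$ and $2^{m/2}$~\cite{G,AR}; see~\cite{HKV} for degree $M$ and~\cite{DJ} for the dependence on the girth. For dense matrices, McCullagh~\cite{McC} approximates the permanent through the doubly stochastic scaling. Wu and Vontobel~\cite{WV} find the leading term of the ratio of the permanent to the degree-$2$ Bethe permanent for positive block-constant matrices. The singular values of the scaling enter both results, as they do ours. Our tools include the cavity recursion for ratios of matching counts, as used for example in~\cite{BGKNT}, and switching arguments in the style of~\cite{McK}.

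The paper is organized as follows. Two examples conclude this introduction. Section~\ref{defs} contains the definitions and some exact formulas. Section~\ref{results} states and proves the theorems, and Section~\ref{concl} lists what remains open. The two main lemmas are proved in Appendices~\ref{appA} and~\ref{appB}.

\subsection{Motivational Example}
\begin{example}
The all-one $m\times m$ matrix has Bethe permanent $m^m(1-1/m)^{m(m-1)}$. Its row expansion, which is $m$ times the corresponding value for $m-1$, is larger only by a factor $1+\frac1{2m}+O(m^{-2})$. An estimate with relative error $o(1)$, or even $O(1/m)$, therefore cannot decide the inequality. We will work to relative error $O(m^{-2})$.
\end{example}

\subsection{Numerical Example}
\begin{example}\label{blocks}
Let the zeros of $A$ form two $n\times n$ blocks with no row or column in common. Let $h=0$, and let $t$ have exactly two ones, one above each block. The first row of $\mH$ requires the first component of the vector to be at most the sum of two others. By Theorem~\ref{expansion} and~\eqref{kblocks} below, the ratio of this sum to the first component is
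\[
1+\Big(1-\frac1M\Big)\frac{C}{n}+O(m^{-2}),
\]
with $C=1/48$ if $n=2m/7$, and $C=-0.0225\ldots$ if $n=m/3$. The sign changes at $n/m=\delta^*$. We will see that no arrangement of the zeros produces a negative sign at a lower density.
\end{example}

\section{Definitions and Exact Formulas}\label{defs}

We write $\one$ for the all-one vector, $e_j$ for the unit vectors, $|k|=\sum_jk_j$, $t^k=\prod_jt_j^{k_j}$, and $\binom Mk$ for the multinomial coefficient. Also, $(M)_s=M(M-1)\cdots(M-s+1)$ and $\osc y=\max_jy_j-\min_jy_j$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

\begin{definition}[\cite{V}]
A random $M$-lifting of a non-negative square matrix $\theta$ replaces each $\theta_{ij}$ by $\theta_{ij}\Pi_{ij}$, where the $\Pi_{ij}$ are independent uniform $M\times M$ permutation matrices. The degree-$M$ Bethe permanent $B_M(\theta)=\perm_{\mathrm B,M}(\theta)$ is the $M$th root of the expected permanent of the lifting. The Bethe permanent is $B_\infty(\theta)=\limsup_MB_M(\theta)$.
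\end{definition}

\begin{definition}
A non-negative vector is a \emph{pseudocodeword} of $\mH$ if, on the support of each row of $\mH$, each of its components is at most the sum of the others. Number the columns of an $m\times(m+1)$ matrix $\mH$ by $0,\dots,m$. For $1\le M\le\infty$, the \emph{degree-$M$ Bethe permanent vector} $\vom_M$ has as its $j$th component $\omega_j$ the value of $B_M$ on $\mH$ without column $j$.
\end{definition}

Vontobel's conjecture for $\mH$ says that $\vom_\infty$ is a pseudocodeword, and its strong form says this of every $\vom_M$. For wider matrices one selects $m+1$ columns and pads the vector with zeros, which adds only trivial inequalities.

Let $\theta$ be of size $m\times m$, and let $r,c\in\{0,\dots,M\}^m$ with $|r|=|c|$. Give row $i$ a set of $r_i$ labeled tokens and column $j$ a set of $c_j$ labeled tokens. A \emph{pairing} is a bijection from the row tokens to the column tokens. If it has $K_{ij}$ pairs in cell $(i,j)$, its weight is $\prod_{i,j}\theta_{ij}^{K_{ij}}/(M)_{K_{ij}}$. The total weight of all pairings is
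\begin{equation}\label{W}
W_\theta(r,c)=\prod_ir_i!\prod_jc_j!\sum_K\prod_{i,j}\frac{\theta_{ij}^{K_{ij}}}{K_{ij}!\,(M)_{K_{ij}}},
\end{equation}
where $K$ runs over the non-negative integer matrices with row sums $r$ and column sums $c$. A uniform permutation of $M$ points contains $s$ given disjoint pairs with probability $1/(M)_s$. Hence $B_M(\theta)^M=W_\theta(M\one,M\one)$, a known formula (see~\cite{V,HKV}).

Let $\psi(x)=(1-x)\log(1-x)$ and $\phi(x)=\psi(x)-x\log x$. For fixed binary $\theta$, Stirling's formula shows that the logarithm of a non-zero term of~\eqref{W}, including the prefactor, is
\begin{equation}\label{stirling}
M\Big[\sum_{i,j}\phi\Big(\frac{K_{ij}}M\Big)+\sum_i\frac{r_i}M\log\frac{r_i}M+\sum_j\frac{c_j}M\log\frac{c_j}M\Big]+O(\log M).
\end{equation}
There are polynomially many terms. For $r=c=M\one$, Birkhoff's theorem shows that the matrices $K/M$ become dense among the doubly stochastic matrices $\gamma$ supported on $\theta$. So $B_M(\theta)$ converges, and $\log B_\infty(\theta)=\max_\gamma\sum\phi(\gamma_{ij})$, as in~\cite{V}.

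For $\mH$ of the form~\eqref{form}, let $T=\left[\begin{smallmatrix}t\\A\end{smallmatrix}\right]$, let $T_j$ be $A$ without column $j$, and index the entries of $h$ by $2,\dots,m$. For $|k|=M$, put
\[
F_\theta(k)=W_\theta(M\one-Me_1,\,M\one-k),\qquad F=F_T .
\]
Then $F$ does not depend on $t$, and $F(Me_j)=B_M(T_j)^M$. Pairing the tokens of the first row first gives
\begin{equation}\label{row}
\omega_0^M=B_M(T)^M=\sum_{|k|=M}\binom Mk t^kF(k).
\end{equation}
For $j\ge1$ we treat the first row and the first column in this way. The choices of $M-s$ pairs in the corner cell have total weight $\binom Ms$, so
\begin{equation}\label{corner}
\omega_j^M=\sum_{s=0}^M\binom Ms\sum_{\substack{|k|=|a|=s\\k_j=a_1=0}}\binom sk\binom sa t^kh^a\,W_T(M\one-Me_1-a,\,M\one-Me_j-k).
\end{equation}
In particular $\omega_j\ge B_M(T_j)$, with equality if $h=0$. As observed in~\cite{S}, the critical inequality is
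\begin{equation}\label{laplace}
B_M(T)\le\sum_jt_jB_M(T_j).
\end{equation}

\section{The Threshold and the Case of Two Rows}\label{results}

Call a binary matrix with $m$ columns \emph{$\delta$-dense} if each of its rows and columns contains at most $\delta m$ zeros. We parametrize $\delta\in(0,\frac12)$ increasingly by $\sigma\in(0,1)$ through
\begin{equation}\label{param}
1/\delta=2+1/\sigma-\sigma .
\end{equation}
Let $\sigma^*=0.5698\ldots$ solve $\sigma^3=(1-\sigma)^2$, and let $\delta^*=0.3139\ldots$ be the corresponding $\delta$. Eliminating $\sigma$ shows that $\delta^*$ is the real root of $25\delta^3-20\delta^2+7\delta-1$.

\begin{theorem}\label{main}
For every positive $\delta\ne\delta^*$ there is an $m_0(\delta)$ such that the following holds for all $m\ge m_0(\delta)$.
\begin{enumerate}
\item If $\delta<\delta^*$, then for every $\mH$ of the form~\eqref{form} with $\delta$-dense $A$, all the vectors $\vom_M$, $1\le M\le\infty$, are pseudocodewords.
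\item If $\delta>\delta^*$, then for some $\mH$ of the form~\eqref{form} with $\delta$-dense $A$, none of the vectors $\vom_M$, $2\le M\le\infty$, is a pseudocodeword.
\end{enumerate}
\end{theorem}

We first compute the error in~\eqref{laplace}, and then determine its sign.

\subsection{The Row Expansion of a Dense Matrix}

Fix $\delta<\frac12$ and let $A$ be $\delta$-dense. In this subsection, the next one, and the appendices, $m$ is sufficiently large in terms of $\delta$, and \emph{all implied constants depend only on $\delta$}. In particular, they do not depend on $M$.

Let $S=(s_{ij})$ be $T$ with its first row replaced by ones. Then $S$ is $\delta$-dense. By Hall's theorem, a bipartite graph with $N$ vertices on each side and minimum degree at least $N/2$ has a perfect matching. So every $1$ of $S$ lies on a positive diagonal. Under this condition, the Sinkhorn--Knopp theorem~\cite{SK} gives positive vectors $u,v$ such that $P=(u_is_{ij}v_j)$ is doubly stochastic. Let $P_j$ be its $j$th column, and define
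\begin{align}
\bar P&=P-\tfrac1m\one\one^\tr,\qquad Q=\bar P^\tr(I-\bar P\bar P^\tr)^{-1}\bar P-\diag(\|P_j\|^2),\nonumber\\
\kappa_{jl}&=\|P_j\|^2+\|P_l\|^2-(P_j-P_l)^\tr(I-\bar P\bar P^\tr)^{-1}(P_j-P_l)\qquad(j\ne l).\label{kappa}
\end{align}
Thus $\kappa_{jl}=-(e_j-e_l)^\tr Q(e_j-e_l)$. The inverse exists by Lemma~\ref{ratios} below.

\begin{theorem}\label{expansion}
Let $\delta<\frac12$, let $A$ be $\delta$-dense with $m$ sufficiently large, and let $t\ne0$. Put $p_j=t_jv_j/\sum_lt_lv_l$. Then, uniformly in $1\le M\le\infty$,
\[
\log\frac{\sum_jt_jB_M(T_j)}{B_M(T)}=\frac12\Big(1-\frac1M\Big)\sum_{j<l}p_jp_l\kappa_{jl}+O(m^{-2}).
\]
\end{theorem}

The proof needs the following estimates.

\begin{lemma}\label{ratios}
Let $2\le M<\infty$.
\begin{enumerate}
\item We have $u_iv_j=\Theta(1/m)$ for all $i,j$. The matrix $I-\bar P\bar P^\tr$ is invertible, and the entries of $Q$ are $O(1/m)$.
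\item If $a,b\in\{0,\dots,M\}^m$ and $|a|=|b|\le2M$, then
\[
W_S(M\one-a,M\one-b)=B_M(S)^Mu^av^be^{O(M/m)}.
\]
\item There is a vector $y$, depending on $S$ and $M$, such that for all $j,l$ and all $k$ with $|k|=M-1$,
\[
\log\frac{F_P(k+e_j)}{F_P(k+e_l)}=(e_j-e_l)^\tr\Big(y-\frac{Qk}M\Big)+O(m^{-2}).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{appA}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{expansion}]
The case $M=1$ is the row expansion of the permanent, and $M=\infty$ follows by taking limits. Let $2\le M<\infty$, and put
\[
q(k)=y^\tr k-\frac1{2M}\Big(k^\tr Qk-\sum_jQ_{jj}k_j\Big).
\]
Then $q(k+e_j)-q(k)=y_j-(Qk)_j/M$. By Lemma~\ref{ratios}.3, moving one unit of $k$ to another coordinate changes $\log F_P-q$ by $O(m^{-2})$. Hence $\log F_P-q$ is constant on $\{|k|=M\}$ up to $O(M/m^2)$. Since $\log F-\log F_P$ is affine in $k$, we obtain
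\[
\log F(k)=\sum_jk_j\log B_M(T_j)-\Delta(k)+O(M/m^2),\qquad \Delta(k)=\frac1{2M}\sum_{j<l}k_jk_l\kappa_{jl}.
\]
Substituting in~\eqref{row} gives
\[
B_M(T)^M=\Big(\sum_jt_jB_M(T_j)\Big)^Me^{O(M/m^2)}\;\E\,e^{-\Delta(k)},
\]
where $k$ counts the outcomes of $M$ independent draws from the distribution $p'_j\propto t_jB_M(T_j)$.

Changing one draw changes $\Delta$ by at most $d=O(1/m)$. Jensen's inequality and the bounded differences inequality~\cite{McD} give
\[
0\le\log\E\,e^{-\Delta}+\E\Delta\le Md^2/8 .
\]
Moreover, $\E\Delta=\frac{M-1}2\sum_{j<l}p'_jp'_l\kappa_{jl}$, and $p'_j=p_j(1+O(1/m))$ by Lemma~\ref{ratios}.2. Taking logarithms and dividing by $M$ finishes the proof.
\end{IEEEproof}

\subsection{Case of $\mH$ with a Dense Block}

\begin{lemma}\label{extremal}
Let $\delta$ and $\sigma$ be related by~\eqref{param}, with $0.56\le\sigma\le0.57$, and let $S$ be $\delta$-dense. Then, for all $j\ne l$,
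\[
\|\bar P\|\le\sigma\qquad\text{and}\qquad 2P_j^\tr P_l\ge\frac{1-\sigma}{1+\sigma^2}\big(\|P_j\|^2+\|P_l\|^2\big).
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{appB}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
1) Increasing $\delta$ if necessary, we may assume that $0.56\le\sigma<\sigma^*$. The case $M=1$ is the result of~\cite{SV}, and $M=\infty$ follows by taking limits. So let $2\le M<\infty$.

By~\eqref{kappa}, Lemma~\ref{extremal}, and $\|P_j\|^2\ge1/m$,
\[
\kappa_{jl}\ge\big(\|P_j\|^2+\|P_l\|^2\big)\Big(1-\frac{\sigma(1+\sigma)}{(1+\sigma^2)(1-\sigma^2)}\Big)\ge\frac2m\cdot\frac{(1-\sigma)^2-\sigma^3}{(1-\sigma)(1+\sigma^2)}>0.
\]
The $v_j$ are within a constant factor of each other. If $t$ has at least two ones, then $\sum_{j<l}p_jp_l$ is therefore bounded away from $0$, and Theorem~\ref{expansion} gives~\eqref{laplace}. If $t$ has at most one, then~\eqref{laplace} is an equality by~\eqref{row}. In either case $\omega_0\le\sum_jt_j\omega_j$.

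The other inequalities need less precision. Put $\tau=\sum_lt_lv_l$ and $\xi=\sum_{i\ge2}h_iu_i$, and note that $\xi v_j=O(1)$ for all $j$. Inserting Lemma~\ref{ratios}.2 in~\eqref{row} and~\eqref{corner} gives $\omega_j=u_1B_M(S)\,w_j\,(1+O(1/m))$, where
\[
w_0=\tau,\qquad w_j=v_j\big(1+\xi(\tau-t_jv_j)\big)\quad(j\ge1).
\]
So it suffices to verify an inequality for $w$ with a constant factor to spare.

\emph{Row $1$, component $j\ge1$ with $t_j=1$.} If $t$ has no other one, then $\omega_j=\omega_0$ by~\eqref{row} and~\eqref{corner}. Otherwise let $\tau'=\tau-v_j$. Then $w_j=v_j+\xi v_j\tau'=O(\tau')$, while
\[
w_0+\sum_{l\ne j}t_lw_l\ge v_j+\tau'+\tau'(1+\xi v_j)=w_j+2\tau' .
\]

\emph{Row $i\ge2$, component $j\ge1$.} The numbers $w_1,\dots,w_m$ are within a constant factor of each other, and the row involves more than $m/2$ of them.

\emph{Row $i\ge2$ with $h_i=1$, component $0$.} Here $\xi\ge u_i$ and $u_i\sum_ls_{il}v_l=1$. Hence
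\[
\sum_ls_{il}w_l\ge\tau+\sum_ls_{il}v_l(1-u_iv_l),
\]
and the last sum is at least a positive constant times $\sum_lv_l\ge\tau$. This proves 1).

2) We may assume that $\delta\le\frac13$. Take the matrix of Example~\ref{blocks} with $n=\lfloor\delta m\rfloor$. Put $n'=m-2n$, and now define $\sigma\in(0,1)$ by $1/\sigma-\sigma=n'/n$. As $m\to\infty$, $\sigma$ tends to a limit larger than $\sigma^*$.

The rows and the columns of $S$ fall into classes of sizes $n,n,n'$, with zeros in the blocks $(1,1)$ and $(2,2)$. The scaling $P$ is constant on blocks, with values
\[
\begin{bmatrix}0&\sigma/n&(1-\sigma)/n'\\ \sigma/n&0&(1-\sigma)/n'\\ (1-\sigma)/n'&(1-\sigma)/n'&(1-\sigma)^2n/(\sigma n'^2)\end{bmatrix}.
\]
Let $j$ and $l$ be the positions of the ones of $t$. Then $P_j-P_l$ has squared norm $2\sigma^2/n$ and is an eigenvector of $\bar P\bar P^\tr$ with eigenvalue $\sigma^2$. Also $P_j^\tr P_l=(1-\sigma)^2/n'$. Therefore
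\begin{equation}\label{kblocks}
\kappa_{jl}=\frac{2(1-\sigma)^2}{n'}-\frac{2\sigma^4}{n(1-\sigma^2)}=\frac{2\sigma\big((1-\sigma)^2-\sigma^3\big)}{n(1-\sigma^2)} .
\end{equation}
This is negative and of order $1/m$. Since $p_j=p_l=\frac12$ and $h=0$, Theorem~\ref{expansion} gives $\omega_0>\omega_j+\omega_l$ for all $2\le M\le\infty$.
\end{IEEEproof}

\subsection{Case of $T$ with Zeros in Two Rows}

The following result needs no assumption that $m$ is large.

\begin{theorem}\label{tworows}
Let $m\ge3$, and let $\mH$ be of the form~\eqref{form} with $h=0$ and with all zeros of $T$ in its first two rows. Then $\vom_\infty$ is a pseudocodeword. If the second row of $T$ is constant on the support of the first, then $\vom_M$ is a pseudocodeword for every $M$.
\end{theorem}

We begin with a lemma that holds for every binary $A$.

\begin{lemma}\label{twins}
If columns $j\ne l$ of $A$ are equal, $|k|=M$, and $0<k_j\le k_l$, then $F(k)\le F(k-e_j+e_l)$. Consequently, \eqref{laplace} holds for every $M$ whenever the columns of $A$ in the support of $t$ are all equal.
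\end{lemma}
\begin{IEEEproof}
Let $r=M\one-Me_1$, $c=M\one-k-e_l$, and $d=c_j-c_l>0$. We must show that $W_T(r,c+e_j)-W_T(r,c+e_l)\ge0$. Classify the pairings by the partner of the extra column token. The difference becomes a non-negative combination, over the rows $i\ge 2$, of the weighted sums of
\[
\frac1{M-K_{ij}}-\frac1{M-K_{il}}
\]
over the pairings of $(r-e_i,c)$.

Fix $i$ and the entries of $K$ outside columns $j$ and $l$. This fixes $s_g=K_{gj}+K_{gl}\le M$ in every row $g$. The differences $D_g=K_{gj}-K_{gl}$ remain, subject to $\sum_gD_g=d$. By~\eqref{W}, their weight is proportional to $\prod_gw_g(D_g)$, where
\[
w_g(D_g)=\frac{(M-K_{gj})!\,(M-K_{gl})!}{K_{gj}!\,K_{gl}!}=\prod_{x=1}^{M-s_g}(K_{gj}+x)(K_{gl}+x).
\]
Each $w_g$ is even and log-concave on $\{-s_g,-s_g+2,\dots,s_g\}$. Convolution preserves these properties, so the convolution $w$ of the $w_g$ with $g\ne i$ is even and, on its parity class, non-increasing in $|D|$. The displayed difference is an odd function $f(D_i)$, positive for $D_i>0$. Its weighted sum is thus a non-negative multiple of
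\[
\sum_{D>0}w_i(D)f(D)\big(w(d-D)-w(d+D)\big)\ge0 .
\]

Repeating this step shows that $F$ does not decrease when all the mass of $k$ on a set of equal columns is moved to one of them. The last claim now follows from~\eqref{row}.
\end{IEEEproof}

\begin{remark}
In both families of~\cite{S}, $A$ is all-one and~\eqref{laplace} is the only non-trivial inequality. Lemma~\ref{twins} therefore contains those results for every $m$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{tworows}]
We have $\omega_j=B_M(T_j)$ for $j\ge 1$. Let $s$ be the weight of the second row of $T$. We first check all inequalities other than~\eqref{laplace}, for every $M$.

In row $1$, $t_j=1$ implies $\omega_j\le\omega_0$ by~\eqref{row}. In the other rows, the inequality for $\omega_j$ is trivial if column $j$ of $A$ is repeated. If it is not repeated, then $j$ is the only one or the only zero of the second row. In the first case $\omega_j=0$. In the second, let $J_n$ be the all-one $n\times n$ matrix. Lemma~\ref{twins} and~\eqref{row} give
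\[
\omega_j=B_M(J_{m-1})\le(m-1)B_M(J_{m-2})\le\sum_{l\ne0,j}\omega_l .
\]

Lemma~\ref{twins} gives~\eqref{laplace} for every $M$ if the second row is constant on the support of $t$. It also does so if $s=1$, because then $F(k)=0$ unless $k$ is supported on the zeros of the second row. It remains to prove~\eqref{laplace} for $M=\infty$ and $2\le s<m$.

Choose a zero $j$ and a one $l$ of the second row. Given $k$, let $xM$ be its mass on the zeros of that row. By Lemma~\ref{twins} and~\eqref{stirling}, for fixed $m$,
\[
F(k)\le F\big(xMe_j+(1-x)Me_l\big)\le M^{O(1)}e^{Mf(x)} .
\]
Here $f(x)$ is the maximum of $\sum\phi(\gamma_{iq})+x\log x+\psi(x)$ over the non-negative matrices $\gamma$ supported on $A$ with row sums $1$, and with column sums $1-x$ at $j$, $x$ at $l$, and $1$ elsewhere.

The function $\sum_q\phi(\gamma_q)$ is concave on the probability simplex~\cite{V}. By averaging, we may therefore assume that rows $3,\dots,m$ of $\gamma$ are equal, and that row $2$ has the entry $\zeta x$ at $l$, for some $\zeta\in[0,1]$, and the entry $(1-\zeta x)/(s-1)$ at its other ones. Let $y_q$ be the sum of column $q$ over rows $3,\dots,m$, and let $\mathsf h$ be the binary entropy function. On substitution, the terms $\pm\psi(\zeta x)$ cancel and leave
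\[
f(x)=(m-2)\log(m-2)+\max_{0\le\zeta\le1}\Big\{x\,\mathsf h(\zeta)+(1-\zeta x)\log(s-1)+(m-2)\sum_q\psi\Big(\frac{y_q}{m-2}\Big)\Big\}.
\]
For fixed $\zeta$, each $y_q$ is affine in $x$, and $\psi$ is convex. Hence $f$ is convex. As $f(1)=\log B_\infty(T_j)$ and $f(0)=\log B_\infty(T_l)$, we get $F(k)\le M^{O(1)}\prod_qB_\infty(T_q)^{k_q}$. Insert this in~\eqref{row}, take $M$th roots, and let $M\to\infty$.
\end{IEEEproof}

\section{Concluding Remarks}\label{concl}

For large $m$, the all-one block in the theorems of~\cite{S} can be replaced by any block whose rows and columns have at most $\delta m$ zeros, with $\delta<\delta^*$, and the constant $\delta^*$ is optimal. For fractions between $\delta^*$ and $\frac12$, Theorem~\ref{expansion} still decides~\eqref{laplace} for a given matrix whenever its main term exceeds the error term. The answer is then the same for all $M\ge2$.

We have not computed $m_0(\delta)$, and we do not treat $\delta=\delta^*$. For the matrices of Theorem~\ref{tworows}, the strong form remains open where neither that theorem nor Theorem~\ref{main} applies. Our estimates use density throughout, and it would be interesting to find a criterion like~\eqref{kappa} for low-density parity-check matrices.

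\appendices
\section{Proof of Lemma~\ref{ratios}}\label{appA}

Put $\varepsilon=\frac12-\delta$, $\eta=4\varepsilon^2$, $L=\lfloor\sqrt m\rfloor$, and $W=W_P$.

\subsection{The Scaling}

Let $N_i$ be the support of row $i$ and $N'_j$ that of column $j$. The sum of $P$ over $N'_j\times N_i$ is at least $|N'_j|+|N_i|-m\ge2\varepsilon m$. It is at most $(\sum_{N'_j}u)(\sum_{N_i}v)=1/(u_iv_j)$. Thus $u_iv_j\le1/(2\varepsilon m)$ for all $i,j$. Since $u_i\ge1/(m\max v)$ and $v_j\ge1/(m\max u)$, it follows that $u_iv_j\ge2\varepsilon/m$.

Two rows share at least $2\varepsilon m$ ones, so $\sum_j\min(P_{ij},P_{i'j})\ge\eta$. As $\bar Py$ has mean zero, every vector $y$ satisfies
\begin{equation}\label{contract}
\|\bar Py\|_\infty\le\osc(\bar Py)=\osc(Py)\le(1-\eta)\osc y .
\end{equation}
The same holds for $P^\tr$. Hence $\sum_{n\ge0}(\bar P\bar P^\tr)^n=(I-\bar P\bar P^\tr)^{-1}$ converges and has $\ell^\infty$ operator norm $O(1)$. Put $G=(I-\bar P\bar P^\tr)^{-1}\bar P$. The entries of $G$, $\bar PG^\tr$, $\bar P^\tr G$ and $Q$ are then $O(1/m)$. This proves part 1.

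\subsection{Typical Pairings}

A \emph{state} is a pair $r,c\in\{0,\dots,M\}^m$. Its \emph{holes} are $a=M\one-r$ and $b=M\one-c$. It has \emph{level} $\ell$, a positive integer, if $|a|+|b|\le\ell M$. It is \emph{balanced} if $|r|=|c|$. In this subsection and the next, $(r,c)$ is balanced and of level $2L$, and $N=|r|$.

Each token can be paired, with positive weight, with at least $(1+\varepsilon)N/2$ others. By repeated use of Hall's theorem, the graph of these pairs contains a regular spanning subgraph of degree at least $\varepsilon N/2$. An $N\times N$ doubly stochastic matrix has permanent at least $N!/N^N$~\cite{E,F}. So at least $(\varepsilon/2)^NN!$ pairings have positive weight, and in particular $W(r,c)>0$.

Choose a pairing with probability proportional to its weight. Since $(M/e)^K\le(M)_K\le M^K$, any two positive weights are within a factor $e^{O(mM)}$ of each other. The probability of any event is therefore at most $e^{O(mM)}$ times its probability for a uniform bijection.

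Call a cell \emph{heavy} if it contains at least $s=\lfloor M/2\rfloor+1$ pairs. Each row has at most one heavy cell. Call a pairing \emph{good} if it has fewer than $q=\lceil\varepsilon m/2\rceil$ heavy cells. Choosing $q$ rows, a column for each, and $s$ pairs in each chosen cell, we see that a uniform bijection fails to be good with probability at most
\[
2^mm^q(2^MM^s)^q(e/N)^{qs}\le e^{O(mM)}m^{-q(s-1)}.
\]
As $M\ge2$, we have $s-1\ge M/3$. So, for large $m$, the weighted pairing is good with probability at least $1-e^{-mM}$.

Given $i$ and $j$, call a pair \emph{usable} if it lies in a cell $(i',j')$ that is not heavy and satisfies $i'\in N'_j\setminus\{i\}$ and $j'\in N_i\setminus\{j\}$. The number of usable pairs in a good pairing is at least
\[
N-2\delta mM-2M-\varepsilon mM/2\ge\varepsilon mM .
\]

\subsection{Two Switchings}

Suppose that $r_i,c_j<M$, and put $\mu_{ij}(r,c)=\E\,[M/(M-K_{ij})]$. We prove that
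\begin{gather}
W(r,c)=O\big(W(r+e_i,c+e_j)\big),\label{insert}\\
\mu_{ij}=1+O(1/m),\qquad \mu_{ij}=1+\frac{\E K_{ij}}{M-1}+O(m^{-2}).\label{mu}
\end{gather}
Removing a usable pair multiplies the weight by $\Omega(mM)$. Adding a pair in a cell where $P$ is positive multiplies it by $\Omega(1/(mM))$.

For~\eqref{insert}, add a new token to row $i$ and one to column $j$. Break a usable pair of a good pairing and join its tokens to the new ones. This operation is injective, can be done in at least $\varepsilon mM$ ways, and multiplies the weight by $\Omega(1/(mM))$. This gives~\eqref{insert}.

For~\eqref{mu}, assume $P_{ij}>0$, as otherwise $K_{ij}=0$. Write $K=K_{ij}\le M-1$. Let $\pi_n$ be the probability that $K=n$, and $\pi'_n$ the probability that, in addition, the pairing is good. In a good pairing with $K=n+1$, exchange partners between a pair in cell $(i,j)$ and a usable pair. There are at least $(n+1)\varepsilon mM$ choices, and the weight is multiplied by $\Omega((M-n)/M)$. The result has $K=n$. It arises in at most $(M-1-n)^2$ ways, because the exchange is determined by one pair in row $i$ and one in column $j$, both outside cell $(i,j)$. Hence
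\[
\frac{n+1}{M-1-n}\,\pi'_{n+1}=O(\pi_n/m)\qquad(0\le n\le M-2).
\]
Sum over $n$, and bound the contribution of the pairings that are not good by $Me^{-mM}$. This gives $\E[K/(M-K)]=O(1/m)$, and so $\E K=O(M/m)$. Summing with an extra factor $n$ gives $\E[K(K-1)/(M-K)]=O(M/m^2)$. Both parts of~\eqref{mu} now follow from
\[
\frac M{M-K}=1+\frac K{M-K}=1+\frac K{M-1}+\frac{K(K-1)}{(M-1)(M-K)} .
\]

\subsection{Ratios to First Order}

For a state with $|r|=|c|+1$, put $X_i=\log W(r-e_i,c)$ whenever $r_i\ge1$. For a state with $|c|=|r|+1$, put $Y_j=\log W(r,c-e_j)$ whenever $c_j\ge1$. Oscillations of $X$ and $Y$ are taken over the defined coordinates. The setting is symmetric under transposition, so we derive the recursions only for $X$.

Let $|r|=|c|+1$, let $i\ne i'$ satisfy $r_i,r_{i'}\ge1$, and put $r'=r-e_i-e_{i'}$. Classifying the pairings by the partner of one token of row $i$ gives
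\begin{equation}\label{cavity}
e^{X_{i'}}=W(r'+e_i,c)=\Sigma_i,\qquad \Sigma_i:=\sum_{j:\,c_j\ge1}\frac{c_j}M\,P_{ij}\,\mu_{ij}(r',c-e_j)\,e^{Y_j(r',c)},
\end{equation}
and likewise $e^{X_i}=\Sigma_{i'}$. If $(r,c)$ has level $\ell$, then $(r',c)$ has level $\ell+1$.

Let $D_\ell$ be the largest value of $e^{\osc X}-1$ or $e^{\osc Y}-1$ over the states of level $\ell$. By~\eqref{insert}, $e^{Y_j(r',c)}=O(W(r'+e_{i'},c))=O(e^{X_i})$. With~\eqref{mu} and~\eqref{cavity}, this shows that $D_\ell=O(1)$ for $\ell\le L+1$.

Now let $\ell\le L$. Rescale the numbers $e^{Y_j(r',c)}$ by a common factor to numbers $y_j\in[1,1+D_{\ell+1}]$, and put $y_j=1$ where $c_j=0$. Since $\sum_jP_{ij}b_j/M=O(\ell/m)$, the rescaled $\Sigma_i$ equals $(Py)_i+O(\ell/m)$. Also $(Py)_{i'}\ge1$. So~\eqref{contract} gives
\[
D_\ell\le(1-\eta)D_{\ell+1}+O(\ell/m).
\]
Iterating up to level $L+1$ yields $D_\ell=O(\ell/m)$ for $\ell\le L/2$.

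Consider a balanced state of level $\ell\le L/2-1$ with $r_i,c_j\ge1$. Expanding along a token of row $i$ as in~\eqref{cavity}, we obtain
\begin{equation}\label{first}
W(r,c)=W(r-e_i,c-e_j)\big(1+O(\ell/m)\big).
\end{equation}
Applying~\eqref{first} at most $2M$ times, and using $W(r,c)=u^rv^cW_S(r,c)$, proves part 2.

The same expansion gives
\[
\E K_{ij}=\frac{r_ic_j}M\,P_{ij}\,\mu_{ij}(r-e_i,c-e_j)\frac{W(r-e_i,c-e_j)}{W(r,c)}=\frac{r_ic_j}M\,P_{ij}\big(1+O(\ell/m)\big).
\]
Together with~\eqref{mu}, this shows that, for $r_i,c_j<M$,
\begin{equation}\label{mu2}
\mu_{ij}(r,c)=1+\frac{r_ic_j}{M(M-1)}P_{ij}+O(\ell/m^2).
\end{equation}
This also holds trivially if $r_ic_j=0$.

\subsection{Ratios to Second Order}

Let $d_i=\sum_jP_{ij}^2$ and $d'_j=\sum_iP_{ij}^2$. Let $g$ and $g'$ be the diagonals of the symmetric matrices $\bar PG^\tr$ and $\bar P^\tr G$. We have $Q=\bar P^\tr G-\diag(d')$, and we put $Q'=\bar PG^\tr-\diag(d)$. By~\eqref{contract}, the linear system
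\[
x^\circ=-\bar Py^\circ-\Big(1-\frac1M\Big)d-\frac gM,\qquad y^\circ=-\bar P^\tr x^\circ-\Big(1-\frac1M\Big)d'-\frac{g'}M
\]
has a solution with entries $O(1/m)$. For a state with holes $a,b$, define
\[
\hat X=x^\circ+\frac{Gb-Q'a}M,\qquad \hat Y=y^\circ+\frac{G^\tr a-Qb}M .
\]
At level $\ell$, their entries are $O(\ell/m)$. Let $E_\ell$ be the largest value of $\osc(X-\hat X)$ or $\osc(Y-\hat Y)$ at level $\ell$. Then $E_\ell=O(\ell/m)$ for $\ell\le L/2$.

Return to~\eqref{cavity}, with $\ell\le L/4$, and evaluate $Y$ and $\hat Y$ at $(r',c)$. Adding a constant to $Y$ does not change $\Sigma_{i'}/\Sigma_i$, so we may assume that $\min(Y-\hat Y)=0$. Put $Y_j=\hat Y_j$ where $c_j=0$. Then $\osc(Y-\hat Y)\le E_{\ell+1}$, and all entries of $Y$ are $O(\ell/m)$.

Insert~\eqref{mu2}, $c_j/M=1-b_j/M$, and $e^{Y_j}=1+Y_j+O(\ell^2/m^2)$ in $\Sigma_i$. Using $0\le1-\frac{c_j(c_j-1)}{M(M-1)}\le 2b_j/M$, we find
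\[
\log\Sigma_i=\big(P(Y-b/M)\big)_i+d_i\,\frac{r_i-1}M+O(\ell^2/m^2).
\]
With $z=e_i-e_{i'}$, it follows that
\begin{equation}\label{linear}
z^\tr X=z^\tr\Big[\bar P\Big(\frac bM-Y\Big)-\Big(1-\frac1M\Big)d+\frac{\diag(d)\,a}M\Big]+O(\ell^2/m^2).
\end{equation}
The row holes of $(r',c)$ are $a+e_i+e_{i'}$. We have
\[
\bar P+\bar P\bar P^\tr G=G,\qquad \|\bar P\diag(d')\,b/M\|_\infty=O(\ell/m^2),\qquad z^\tr\bar PG^\tr(e_i+e_{i'})=z^\tr g,
\]
the last by symmetry of $\bar PG^\tr$. So, if $Y$ is replaced by $\hat Y$, the right side of~\eqref{linear} becomes $z^\tr\hat X+O(\ell^2/m^2)$. By~\eqref{contract}, this replacement changes it by at most $(1-\eta)E_{\ell+1}$. Therefore
\[
E_\ell\le(1-\eta)E_{\ell+1}+O(\ell^2/m^2)\qquad(\ell\le L/4),
\]
and iteration gives $E_2=O(m^{-2})$.

Finally, let $|k|=M-1$. The state with holes $a=Me_1$ and $b=k$ has level $2$, and $Y_j=\log F_P(k+e_j)$ for all $j$. This proves part 3, with $y=y^\circ+G^\tr e_1$. \hfill$\blacksquare$

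\section{Proof of Lemma~\ref{extremal}}\label{appB}

Put $\chi=1/\sigma-\sigma$ and $n_*=1+\chi+\sigma=\chi/(1-\sigma)$. In the given range, $\chi\ge1.184>2\sigma$. Give each row index and each column index the measure $1/(\delta m)$, and write $\int$ for the resulting weighted sum. Each index set then has measure $2+\chi$, and the zeros of a row or column have measure at most $1$.

Let $\alpha_i=u_i\sum_jv_j$ and $\beta_j=v_j\sum_iu_i$. Put $\lambda=\int\alpha=\int\beta$, and let $R$ be the largest of all the $\alpha_i$ and $\beta_j$. If row $i$ has support $N$, then $\alpha_i\int_N\beta=\lambda$, and similarly for columns. So all $\alpha_i$ and $\beta_j$ are at least $1$, and
\[
\lambda\Big(1-\frac1{\alpha_i}\Big)=\int_{N^c}\beta\le R,\qquad \alpha_i-1=\frac{\int_{N^c}\beta}{\int_N\beta}\le\frac R{1+\chi}.
\]
Applying this to a row or column at which $R$ is attained gives
\begin{equation}\label{R}
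\lambda(R-1)\le R^2,\qquad R\le1+1/\chi\le1.845 .
\end{equation}

The hypothesis is symmetric under transposition, so we work with two rows $i,i'$, with supports $N,N'$. Put $n=\int_N\beta$, $n'=\int_{N'}\beta$, and $n_0=\int_{N\cap N'}\beta=\chi+z$. Then $(Pg)_i=\frac1n\int_N\beta g$ for every vector $g$, and
\begin{equation}\label{facts}
z\ge0,\qquad 1+\chi\le n,n'\le n_0+R,\qquad n+n'\le\lambda+n_0 .
\end{equation}

For the first claim, it suffices to find a norm on the mean-zero vectors that both $P$ and $P^\tr$ contract by the factor $\sigma$. The eigenvalues of $\bar P\bar P^\tr$ are then at most $\sigma^2$.

For the second claim, let $\Phi$ be the sum of the squared norms of the two rows, divided by their inner product. We must show that
\[
\Phi\le\Phi_*:=\frac{2(1+\sigma^2)}{1-\sigma}=2+\frac{2(1+\sigma)^2}\chi .
\]
Put $q=n_0+\int_{N\setminus N'}\beta^2$ and $q'=n_0+\int_{N'\setminus N}\beta^2$. As $\int_{N\cap N'}\beta^2\ge n_0$, we have $n_0\Phi\le qn'/n+q'n/n'$. Since $n'/n+n/n'\ge2$, for $C_2\ge0$ this gives
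\begin{equation}\label{phi}
q\le C_1n-C_2\ \text{ and }\ q'\le C_1n'-C_2\quad\Longrightarrow\quad n_0\Phi\le C_1(n+n')-2C_2 .
\end{equation}

\subsection{Case $R\le1+\sigma$}

Here $\sum_j\min(P_{ij},P_{i'j})=n_0/\max(n,n')\ge\chi/n_*=1-\sigma$. So $P$, and likewise $P^\tr$, contracts $\osc$ by the factor $\sigma$.

As $\beta^2\le R\beta$, we may take $C_1=R$ and $C_2=(R-1)n_0$ in~\eqref{phi}. Then $n_0\Phi\le2n_0+R(n+n'-2n_0)\le2n_0+2R^2$, and so $\Phi\le\Phi_*$.

\subsection{Case $R=1+\sigma+x$ with $x>0$}

By~\eqref{R}, $\sigma+x\le1/\chi\le1/(2\sigma)$, and
\begin{equation}\label{lambda}
\lambda\le\frac{R^2}{R-1}=2+\chi+2\sigma+x-\frac x{\sigma(\sigma+x)}\le2n_*-\chi-x .
\end{equation}
In particular, $\lambda\le2(1+\chi)$ and $\lambda\le n_*^2/\chi$. From~\eqref{facts} and~\eqref{lambda},
\begin{equation}\label{nn}
n\le n_*+x+z,\qquad n+n'\le2n_*-x+z .
\end{equation}

As $\beta^2\le\beta+R(\beta-1)$, we have $q\le n+R(n-1-\chi)$, and similarly for $q'$. So we may take $C_1=R+1$ and $C_2=R(1+\chi)$ in~\eqref{phi}. By~\eqref{nn},
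\[
n_0\Phi\le2(1+\chi)+(2+\sigma+x)(2\sigma-x+z)\le2(1+\chi)+2\sigma(2+\sigma)+3z=\chi\Phi_*+3z\le n_0\Phi_* .
\]
This is the second claim.

For the first claim we use the norm $\|g\|_*=\max_{j,j'}|2g_j-g_{j'}|$. Let $g$ have mean zero, and put $g_+=\max g$ and $g_-=-\min g$. Then $\|g\|_*=2\max(g_+,g_-)+\min(g_+,g_-)$. Define
\[
\vartheta=\min\Big\{\frac12,\ \frac2n-\frac1{n'}\Big\},\qquad \nu=\Big(\frac2n\one_N-\frac1{n'}\one_{N'}\Big)\beta-\vartheta .
\]
We have $\vartheta\ge0$, because $n\le\lambda\le2(1+\chi)\le2n'$. Also, $2(Pg)_i-(Pg)_{i'}=\int\nu g$.

The function $\nu$ is non-negative on $N$ and non-positive off $N$, and $\int\nu=1-\vartheta(2+\chi)$. The masses of its negative and positive parts therefore satisfy
\[
\nu_-\le1-\frac{n_0}{n'}+\vartheta,\qquad \nu_+\le2-\frac{n_0}{n'}-\vartheta(1+\chi).
\]
We claim that
\begin{equation}\label{nu}
\nu_-\le2\sigma,\qquad\nu_+\le2\sigma,\qquad\nu_++\nu_-\le3\sigma .
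\end{equation}
By~\eqref{R} and~\eqref{facts}, $n_0/n'\ge\chi/(\chi+R)\ge0.39$. So $\nu_-\le1.11\le2\sigma$. If $\vartheta=\frac12$, then $\nu_+\le0.52$, and~\eqref{nu} follows.

Otherwise $\vartheta=2/n-1/n'$, and
\[
\nu_+\le2-\frac{2(1+\chi)}n+\frac{1-z}{n'} .
\]
If $z\ge1$, this is at most $1$. If $z<1$, we use $n'\ge1+\chi$ and $1-z\le1+\chi+R-n$ to get
\[
\nu_+\le3+\frac R{1+\chi}-\frac{2(1+\chi)}n-\frac n{1+\chi}\le3+0.845-2\sqrt2<2\sigma .
\]
For the sum, \eqref{nn} gives $2n+n'\le3n_*+2z$. With the tangent line bound $1/n\ge(2n_*-n)/n_*^2$, and its analogue for $n'$, we obtain
\[
\nu_++\nu_-\le3-\frac{2z}{n'}-\chi\Big(\frac2n+\frac1{n'}\Big)\le3-\frac{3\chi}{n_*}+2z\Big(\frac\chi{n_*^2}-\frac1{n'}\Big)\le3\sigma,
\]
since $n'\le\lambda\le n_*^2/\chi$. This proves~\eqref{nu}.

By~\eqref{nu}, $\int\nu g\le\nu_+g_++\nu_-g_-\le\sigma\|g\|_*$. Applying this to $\pm g$ and to all $i,i'$ gives $\|Pg\|_*\le\sigma\|g\|_*$. The same argument applies to $P^\tr$, which completes the proof. \hfill$\blacksquare$

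\end{document}
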